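# THE COST OF A PENALTY PROBLEM AND THE COMPLEXITY OF PARAMETRIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the Lagrangian of a convex program with $k$ inequality constraints can be minimized in $T$ steps of a real random access machine, by a solver that uses the multipliers only in at most $C$ affine sign tests. For fixed $k$, parametric search is known to find optimal multipliers in $O(TC^k)$ steps. We show that for fixed $k$ the worst-case cost of the exterior 1-norm penalty problem, and of the program itself when a Slater point is given, is

$$\Theta\big(TC^k/(\log C)^{k-1}\big).$$

The upper bound is deterministic. The lower bound is unconditional and applies to all randomized algorithms. It is proved on linear programs whose data are long rational numbers, kept in an array of which the solver reads only a part. In the same model with $k$ unrestricted, the Lagrangian can be minimizable in $O(k^2)$ steps while the sign of the optimal value requires $2^k$ steps.

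AMS (MOS) Classification: 90C25, 90C05, 90C60, 68Q17

Key Words: Penalty functions, Lagrangian relaxation, parametric search, strongly polynomial algorithms, lower bounds

## 1. Introduction

Our subject is the convex program

$$\min_{x\in X_0} f(x)\quad\text{s.t. } g(x)\le 0, \tag{1.1}$$

where $X_0\subset R^n$, $f:X_0\to R$ and $g:X_0\to R^k$ are convex, together with its exterior penalty problem

$$\min_{x\in X_0} P(x,\alpha):=f(x)+\alpha\, e\,g(x)_+,\qquad \alpha>0. \tag{1.2}$$

Mangasarian [9, Theorem 2.3] showed that, given a feasible point, two penalty problems solve (1.1) to any feasibility tolerance. In Section 3 of that paper he exploited the fact that the penalty parameter acts as a bound on the multipliers. In Lagrangian form, (1.2) is dual to

$$\max_{0\le u\le\alpha e}\phi(u),\qquad \phi(u):=\min_{x\in X_0} f(x)+ug(x). \tag{1.3}$$

These results take the penalty problem as the unit of work. When $X_0$ has special structure, however, what is usually available is an algorithm for the minimization that defines $\phi(u)$. We ask what one penalty problem costs in terms of that algorithm.

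Cutting plane methods [8,13] give an answer that depends on the accuracy or on the length of the numbers, and the exact method of [7] gives one that depends on a condition number. The general method free of such dependence is the parametric search of Megiddo [10,11]. It applies to an *affine solver*, one that takes $T$ steps and uses $u$ only in $C$ affine sign tests. For $k=1$ it takes $O(TC)$ steps. Cohen and Megiddo [5] and Norton, Plotkin and Tardos [14] extended it to each fixed $k$, at a cost of $O(TC^k)$. Better bounds are known when the tests have additional parallel structure [2,5,6,11]. For general affine solvers we know of no earlier improvement and no matching lower bound.

We determine the cost up to a constant factor for every fixed $k$. Theorem 3.2 solves (1.2) and (1.3) exactly in

$$O\big(TC^k/(\log C)^{k-1}\big) \tag{1.4}$$

steps, and Corollary 3.3 does the same for (1.1) when a Slater point is given. Corollary 4.4 shows that no randomized algorithm improves the order of (1.4), even one designed for the particular solver used in the proof. Thus the classical bound is optimal for one constraint, and is too large by a factor of order $(\log C)^{k-1}$ for $k$ constraints.

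Corollary 4.5 shows that no bound polynomial in both $k$ and $T$ is possible. A recent preprint [16] presents a strongly polynomial algorithm for explicitly given linear programs. Our result excludes a general counterpart for programs given through an affine solver with random access to its data. Both lower bounds count accesses to the data, and they use solvers that read only part of those data. Remark 4.6 discusses this restriction.

The upper bound rests on the observation that many exact line searches, on different lines, can be done for the price of one. It combines the recursion on dimension of [5,14] with Cole's weighting device [6] and with centerpoints [15]. The lower bound starts from nested boxes in the manner of Nemirovsky and Yudin [13]. The difficulty is to evaluate the resulting function quickly by a solver whose operation is open to inspection and yet does not give away the solution. For this we use records addressed by secret words, as in the cheat sheets of [1], arranged in a hierarchy of checkpoints that resembles Bennett's [3].

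A word on notation. Juxtaposed vectors denote a scalar product, $e$ is a vector of ones, and $z_+$ is the componentwise positive part of $z$. A $j$-flat is an affine subspace of dimension $j$. Logarithms are to base 2. In Sections 2 and 3 and in the Appendix, $k$ is fixed and implied constants may depend on it.

## 2. Some Fundamental Properties of Affine Solvers

Our machine performs the four arithmetic operations on real numbers, comparisons, and addressing by integers, each in one step. The data of an instance are held in a read-only array.

**2.1 Definition** Let $2\le C\le T$. An *affine solver with bounds* $(T,C)$ is a deterministic program with the following properties.

(a) For each $u\in R^k_+$ it stops within $T$ steps and returns a minimizer $x$ of $f+ug$ on $X_0$, together with $f(x)$ and $g(x)$.

(b) It has access to $u$ only through at most $C$ tests of the form "is $a_0+au\ge0$?". The coefficients of a test are computed from the data and the outcomes of earlier tests.

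A solver in which numbers depending on $u$ are only added, multiplied by numbers independent of $u$, and compared in order to select the output has this form. One simply carries the coefficients of those numbers along.

Put $U:=[0,\alpha]^k$. A *node* is a string $\nu$ of test outcomes, and $Z(\nu)$ is the set of $u\in U$ whose run begins with $\nu$. The complete string of outcomes of a run is a *leaf*. The output $x$ depends only on the leaf $\nu$. The affine function $\ell_\nu(u):=f(x)+ug(x)$ satisfies $\ell_\nu\ge\phi$, with equality on $Z(\nu)$. Hence $\phi$ is on $U$ a minimum of finitely many affine functions, and is continuous there.

To *evaluate* $p\in U$ is to run the solver at $p$. We write $x_p$ and $\ell_p$ for the resulting point and affine function. For a finite nonempty set $E$ of evaluated points define

$$v(E):=\max_{p\in E}\phi(p),\qquad K(E):=\{u\in U\mid \ell_p(u)>v(E)\ \text{for all } p\in E\}. \tag{2.1}$$

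A point attaining $v(E)$ is a *best point* of $E$. The set $K(E)$ is convex and shrinks as $E$ grows. We say that $E$ *clears* a flat $A$ if $K(E)\cap A=\emptyset$. The first proposition shows that our goal is to clear the whole space.

**2.2 Proposition** If $E$ clears $R^k$, then a best point of $E$ solves (1.3), and a convex combination of the $x_p$, $p\in E$, solves (1.2). Its coefficients are found from a linear program of size $O(|E|)$.

**Proof** By assumption $\max_{u\in U}\min_{p\in E}\ell_p(u)\le v(E)$. Linear programming duality gives numbers $\theta_p\ge0$, with sum 1, such that $\sum\theta_p\ell_p\le v(E)$ on $U$. Let $\bar x:=\sum\theta_px_p$. By convexity,

$$P(\bar x,\alpha)=\max_{u\in U}\big(f(\bar x)+ug(\bar x)\big)\le\max_{u\in U}\sum\theta_p\ell_p(u)\le v(E).$$

Since $P(x,\alpha)\ge\phi(u)$ for all $x\in X_0$ and $u\in U$, both assertions follow. □

**2.3 Proposition** Given $E$ and a flat $A$, one can find in $O(|E|)$ steps either a point of $K(E)\cap A$, or at most $k+1$ points of $E$ which, together with a best point of $E$, clear $A$.

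**Proof** Consider the linear program

$$\max\{\tau\mid u\in U\cap A,\ \tau\le\ell_p(u)\text{ for } p\in E\}.$$

It has $k+1$ variables, so a solution and an optimal basis can be found deterministically in linear time [12,4]. If it is infeasible, any nonempty subset of $E$ clears $A$. If its value exceeds $v(E)$, its solution gives a point of $K(E)\cap A$. Otherwise take the points $p$ whose constraints occur in the basis. □

Consequently a set $E$ that clears $h$ flats can be *pruned*, in $O(h|E|)$ steps, to at most $(k+1)h+1$ points that still clear them.

**2.4 Proposition** Let $\nu$ be a leaf and let $D$ be a nonempty set with $K(E)\cap A\subset D\subset Z(\nu)$. Let $p\in D$, and let $p'$ maximize $\ell_\nu$ on the closure of $D$. Then $E\cup\{p,p'\}$ clears $A$.

**Proof** We have $\ell_p=\ell_\nu$, and $\phi(p')=\ell_\nu(p')$ by continuity. A point $u\in K(E\cup\{p,p'\})\cap A$ would lie in $D$ and satisfy $\ell_\nu(u)>\ell_\nu(p')$, which is impossible. □

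Below, $D$ is always a nonempty set defined by weak and strict linear inequalities. Its closure is obtained by making all the inequalities weak, so $p'$ is found by linear programming in fixed dimension.

## 3. A Faster Parametric Search

Define

$$B:=\lceil(\log C)/k^2\rceil,\qquad H:=2^{B(k-1)}. \tag{3.1}$$

Then $H^{k+1}\le 2^{k^2}C=O(C)$. Ordinary parametric search treats one line in $O(TC)$ steps. We first treat $H$ lines within the same bound.

**3.1 Lemma** Given at most $H$ lines in $R^k$, a pruned set that clears all of them can be found in $O(TC)$ steps.

**Proof** Start with $E=\{0\}$. For each line $A$ maintain the interval

$$D_A:=\{u\in U\cap A\mid \ell_p(u)>\phi(p)\text{ for all }p\in E\}.$$

It contains $K(E)\cap A$, and it can be updated in $O(1)$ steps when a point is added to $E$. Discard $A$ if $D_A$ becomes empty.

Run one copy of the solver for each line, in a separate workspace. If the pending test of the copy for $A$ has the same outcome throughout $D_A$, supply that outcome and continue. Otherwise call $A$ *blocked*. The current node $\nu_A$ of the copy thus always satisfies $D_A\subset Z(\nu_A)$.

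If $A$ is blocked, the affine function being tested has a unique zero $r_A$ on $A$, and $r_A\in D_A$. Give $r_A$ the weight $2^{-|\nu_A|}$, where $|\nu_A|$ is the number of tests already answered.

When every remaining copy is blocked or finished, and at least one is blocked, let $W$ be the total weight of the points $r_A$. By Theorem A.1 of the Appendix we can find a point $p$ in their convex hull, and hence in $U$, such that every closed halfspace containing $p$ has weight at least $W/(k+1)$. Evaluate $p$ and add it to $E$.

The set $\{u\mid\ell_p(u)\le\phi(p)\}$ is such a halfspace or is all of $R^k$. Each $r_A$ in this set leaves $D_A$. The new interval $D_A$ is then empty or lies on one side of $r_A$, so either $A$ is discarded or its copy answers at least one more test. In both cases its weight falls by at least a half. The total weight of the blocked lines therefore falls to at most

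$$\Big(1-\frac1{2(k+1)}\Big)W.$$

Initially $W\le H$, and $W\ge2^{-C}$ as long as a line is blocked. So after $O(C+\log H)=O(C)$ evaluations every remaining copy has reached a leaf. Proposition 2.4 with $D=D_A$ clears the remaining lines with at most $2H$ further evaluations. Finally prune $E$.

The evaluations cost $O(TC)$ and the copies cost $O(HT)$. The centerpoints cost $O(CH^{k+1})$. The interval updates, the repeated inspection of pending tests, and the pruning cost $O(HC)$. Since $H^{k+1}=O(C)$ and $C\le T$, the total is $O(TC)$. □

Because lines can be treated in bulk, a search in a higher dimensional flat can afford to look ahead and settle $B$ tests at a time.

**3.2 Theorem** (Affine solver $\Longrightarrow$ exact solution of the penalty problem) Let $k$ be fixed, and let an affine solver with bounds $(T,C)$ be given. For every $\alpha>0$, problems (1.2) and (1.3) can be solved deterministically in $O(TC^k/(\log C)^{k-1})$ steps.

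**Proof** For $j=1,\dots,k$ we construct a procedure that receives at most $2^{B(k-j)}$ flats of dimension $j$ and returns a pruned set clearing them all. Let $W_j$ be its worst-case cost. Lemma 3.1 provides the procedure for $j=1$, with $W_1=O(TC)$.

Let $j\ge2$. Start with $E=\{0\}$. For each flat $A$ not yet discarded, maintain a node $\nu_A$, initially the empty string, such that

$$K(E)\cap A\subset Z(\nu_A). \tag{3.2}$$

Perform the following round $\lceil C/B\rceil$ times.

(a) For each $A$ and each string $\omega$ of $B$ outcomes, run the solver with the prescribed outcomes $\nu_A\omega$ until these are used up or it stops. Abandon a run if it exceeds $T$ steps or attempts an illegal operation, which can happen only if no point of $U$ produces its outcomes. Collect the tests answered by the strings $\omega$. They are made at fewer than $2^B$ distinct nodes for each $A$.

(b) Each test function collected for $A$ that is nonconstant on $A$ vanishes on a $(j-1)$-flat of $A$. Altogether there are at most $2^{B(k-j+1)}$ such flats. Clear them by one call of the procedure for $j-1$, and add the returned points to $E$.

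(c) Apply Proposition 2.3 to each $A$. Discard $A$ if it is cleared. Otherwise obtain $p_A\in K(E)\cap A$, and extend $\nu_A$ by the next $B$ outcomes of the run at $p_A$, or to the end of that run if it comes sooner.

After (b), each test function collected for $A$ is either constant on $A$ or has no zero in the convex set $K(E)\cap A$. Its outcome is therefore constant on that set. By induction along the run at $p_A$, all points of $K(E)\cap A$ share the outcomes appended in (c). Hence (3.2) is preserved.

After the last round each remaining $\nu_A$ is a leaf. Fix the sets $D=K(E)\cap A$ at this moment, apply Proposition 2.4 to each remaining flat, add all the resulting points to $E$, and prune.

Each recursive call returns $O(H)$ points, so $|E|=O(HC)$ throughout. Apart from the recursive call, a round requires $O(H)$ runs of the solver and $O(H)$ linear programs of size $O(HC)$. This costs $O(HT+H^2C)=O(TC)$, and the same bound covers the work after the last round. Thus

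$$W_j\le\lceil C/B\rceil\,\big(W_{j-1}+O(TC)\big),$$

and $W_k=O(TC^k/B^{k-1})$.

Applied to the single flat $R^k$, the procedure returns at most $k+2$ points that clear it. Proposition 2.2 completes the proof. □

The cost does not depend on $\alpha$. We may therefore choose $\alpha$ as large as the standard estimates require. The first part of the next corollary is the estimate of [9, Theorem 2.3], with the first penalty parameter equal to zero.

**3.3 Corollary** Under the assumptions of Theorem 3.2, let $\hat x$ be feasible for (1.1), with $f(\hat x)$ and $g(\hat x)$ known. Each of the following can be found within the bound (1.4):

(a) for any $\delta>0$, a point $\bar x\in X_0$ such that $eg(\bar x)_+\le\delta$ and $f(\bar x)$ is at most the optimal value of (1.1);

(b) an exact solution of (1.1), provided that $g(\hat x)<0$.

**Proof** One evaluation gives $\Delta:=f(\hat x)-\phi(0)\ge0$. A solution $\bar x$ of (1.2) satisfies $f(\bar x)\ge\phi(0)$, and $P(\bar x,\alpha)\le f(x)$ for every feasible $x$. Hence $\alpha\,eg(\bar x)_+\le\Delta$, and (a) follows with $\alpha=1+\Delta/\delta$.

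For (b) put $\gamma:=\min_i(-g_i(\hat x))$ and $\alpha:=1+\Delta/\gamma$. Suppose that $\eta:=\max_ig_i(\bar x)>0$. Then $x':=(\gamma\bar x+\eta\hat x)/(\gamma+\eta)$ is feasible, and

$$f(x')\le f(\bar x)+\eta\Delta/\gamma<P(\bar x,\alpha),$$

a contradiction. So $\bar x$ is feasible, and therefore optimal. □

**3.4 Remark** The multidimensional search of [12] answers $h$ mutually independent tests by $O(\log(h+1))$ successive tests and $O(h)$ steps. A solver whose tests come in independent batches of sizes $h_1,h_2,\dots$ can thus be converted into one with $C=O(\sum\log(h_i+1))$. Theorem 3.2 applies after this conversion, so its saving is additional to the usual saving from parallel simulation.

## 4. Lower Bounds in Linear Programming

We now construct linear programs on which (1.4) cannot be improved. Implied constants in this section are absolute unless $k$ is said to be fixed. Choose integers $k\ge1$, $J\ge2$ and $\rho\ge1$, and put

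$$b:=16k\lceil\log J\rceil,\quad N:=kJb,\quad R:=\rho N,\quad S:=J+J^2+\dots+J^k,\quad M:=2bS,\quad\lambda:=\tfrac1{256}. \tag{4.1}$$

### The programs

Take the complete $J$-ary tree of depth $k$. Its $S$ vertices other than the root are called *stages*. Number them $1,\dots,S$ in postorder, so that subtrees are taken from left to right and each stage comes immediately after its descendants. A stage at depth $i$ acts on the coordinate $u_i$.

Stage $s$ consists of the $2b$ *moves* numbered $2b(s-1)+1,\dots,2bs$. Each move $t$ has a sign $\sigma_t\in\{-1,1\}$. The signs of stage $s$ form its *word* $w_s$. Let $w_0$ be a fixed word.

The signs determine boxes $Q_0\supset Q_1\supset\dots\supset Q_M$, starting from $Q_0:=[0,2]^k$. If move $t$ acts on coordinate $i$, it replaces the $i$-th side $[c-r,c+r]$ by $[c_t-r_t,c_t+r_t]$, where

$$c_t:=c+\sigma_tr/2,\qquad r_t:=r/4. \tag{4.2}$$

The new side lies strictly on one side of $c$, and within distance $3r/4$ of $c$. In particular, different choices of $\sigma_1,\dots,\sigma_t$ give disjoint boxes $Q_t$.

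Introduce the $k$ *initial functions* $|u_i-1|-7/8$, and the functions

$$\psi_t(u):=\lambda^t\Big(\frac{|u_i-c_t|}{r_t}-\frac78\Big)\quad(1\le t\le M),\qquad\psi_{M+1}(u):=\sigma_M\lambda^{M+1}, \tag{4.3}$$

where $i$ is the coordinate of move $t$. Let $F$ be the maximum of all these functions. Among the initial functions and $\psi_1,\dots,\psi_t$, the latest one for each coordinate is called *current after move* $t$.

**4.1 Lemma**

(a) If $u\notin Q_0$, then $F(u)>1/8$, and $F(u)$ is attained by an initial function.

(b) If $u\in Q_{t-1}\setminus Q_t$, then $F(u)>\lambda^t/8$, and $F(u)$ is attained by $\psi_t$ or by a function current after move $t-1$.

(c) If $u\in Q_M$, then $F(u)$ is attained by $\psi_{M+1}$ or by a function current after move $M$.

(d) The minimum of $F$ is $\sigma_M\lambda^{M+1}$. For $t\le M$, the inequality $F(u)\le\min F+\lambda^{t+1}$ implies $u\in Q_t$.

**Proof** (a) Let $d:=\|u-e\|_\infty>1$. The largest initial function equals $d-7/8>1/8>\psi_{M+1}$. For $1\le t\le M$ we have $r_t\ge4^{-t}$, and so

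$$\psi_t(u)\le(4\lambda)^t(d+1)\le(d+1)/64<d-7/8.$$

(b) We have $\psi_t(u)>\lambda^t/8$. An earlier function that is not current after move $t-1$ is negative on $Q_{t-1}$, by the bound $3r/4$ noted after (4.2). Let $t<\tau\le M$, and let $i$ be the coordinate of move $\tau$. Both $u_i$ and $c_\tau$ lie in the $i$-th side of $Q_{t-1}$, whose length is at most $2\cdot4^{\tau-t+1}r_\tau$. Hence

$$\psi_\tau(u)\le8\lambda^t(4\lambda)^{\tau-t}\le\lambda^t/8.$$

Also $\psi_{M+1}<\lambda^t/8$.

(c) On $Q_M$, each nonconstant function that is not current is at most $-\lambda^M/8<\psi_{M+1}$.

(d) At the center of $Q_M$ the current functions are also below $\psi_{M+1}$, which gives the minimum. Outside $Q_t$, parts (a) and (b) give $F>\lambda^t/8>\lambda^{M+1}+\lambda^{t+1}$. □

Write each affine piece of the functions defining $F$ as $-(x_0+\sum_ix_iu_i)$. Let $X_0\subset[-2,2]^{k+1}$ be the convex hull of the coefficient vectors $(x_0,\dots,x_k)$ so obtained. Our instance of (1.1) is the linear program

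$$\min_{x\in X_0}x_0\quad\text{s.t. } x_i\le0,\quad i=1,\dots,k. \tag{4.4}$$

Its dual function is $\phi=-F$. The average of the vectors belonging to the pieces $u_i-15/8$ is a known Slater point, with $g=-e/k$. By Lemma 4.1 all optimal multipliers lie in $[0,2]^k$. Thus (4.4), and its penalty problem for every $\alpha\ge2$, have optimal value $-\sigma_M\lambda^{M+1}$.

### The data

The array stores answers to two kinds of *keys*. Each key has a *price*.

- A *check* is a key $(s,w)$, where $s$ is a stage and $w$ is any word. Its price is $\rho$. Its answer is "no" if $w\ne w_s$, and is the box $Q_{2bs}$ if $w=w_s$. The answer to $(S,w_S)$ also lists the functions in Lemma 4.1(c).

- A *hint* is a key $(s,w',w)$. Its price is $R$. Its answer is "no" if $w'\ne w_{s-1}$. Otherwise it lists the functions current at the start of stage $s$, and the functions $\psi_t$ of stage $s$ up to and including the first move at which $w$ and $w_s$ differ. If they do not differ, all functions of the stage are included.

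Each answer is a record of $O(b)$ numbers. Prices are enforced by pointers. For a key $\kappa$ of price $\pi$, put $\xi_0:=1$ and choose *labels* $\xi_1,\dots,\xi_\pi\in\{1,\dots,RM\}$, separately for each key. For $j<\pi$, the record at address $(\kappa,j,\xi_j)$ contains $\xi_{j+1}$. The record at $(\kappa,\pi,\xi_\pi)$ contains the answer. All other records are zero.

A header holds the parameters and the radices used to encode addresses as integers. An instance of the family is a choice of all the signs and labels.

**4.2 Lemma** There is a single program which, for every instance of the family, is an affine solver with bounds $(c_0R,c_0N)$, where $c_0$ is an absolute constant.

**Proof** To *read a word* from $u_i$, starting with an interval $[c-r,c+r]$, repeat the following $2b$ times: record $+1$ if $u_i\ge c$ and $-1$ otherwise, and update the interval by (4.2) with the recorded sign. Suppose that the starting interval is the correct one for stage $s$. Then (4.2) gives

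$$u\in Q_t\ \Longrightarrow\ \text{the word read agrees with } w_s \text{ at all moves of stage } s \text{ up to } t. \tag{4.5}$$

The solver first finds a short list of functions that attains $F(u)$. If $u\notin Q_0$, it takes the initial functions. Otherwise it descends the tree from the root. It keeps the box and word of the last accepted stage, initially $Q_0$ and $w_0$ for a fictitious stage 0.

At a vertex it examines the children from left to right. For a child $s$ at depth $i$, it reads a word $w$ from $u_i$, starting with the $i$-th side of the last accepted box, and looks up the check $(s,w)$. It *accepts* $s$ if the answer is a box containing $u$. It moves down to the first child that is not accepted. It stops when the present vertex has no children, or when all of them have been accepted.

By induction, when $s$ is examined the last accepted stage is the one immediately preceding the subtree of $s$ in postorder. The stages in between are descendants of $s$ and act on other coordinates. The starting interval is therefore correct, and (4.5) shows that $s$ is accepted if and only if $u\in Q_{2bs}$.

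If the search stops at the root, then $u\in Q_M$, and the last check has supplied the list required by Lemma 4.1(c). Suppose instead that it stops at a stage $s$. Then $s$ was not accepted and the last accepted stage is $s-1$. So $u\in Q_{t-1}\setminus Q_t$ for some move $t$ of stage $s$. The solver looks up the hint $(s,w_{s-1},w)$, where $w$ is the word it read for $s$. By (4.5), $w$ agrees with $w_s$ before move $t$. The answer therefore contains all the functions required by Lemma 4.1(b).

Finally, the solver compares the $O(b)$ affine pieces in its list at $u$, and returns the point of $X_0$ belonging to a largest one.

At most $kJ$ stages are examined, each with $O(b)$ tests and $O(b+\rho)$ steps. At most one hint is looked up, in $O(R)$ steps. Every test involves at most two components of $u$. The totals are $O(N)$ tests and $O(R)$ steps. □

The solver is fast because a point deep inside the boxes carries the words that open the checks. An algorithm looking for such a point has to learn those words a few signs at a time.

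**4.3 Theorem** Let $8\le t\le M$, and choose all signs and labels independently and uniformly. Consider any randomized algorithm that makes at most $q\le Rt/64$ accesses to the array, with no limit on its other computation.

(a) With probability at most $1/4$ it finds $u\ge0$ such that $\phi(u)\ge\max\phi-\lambda^{t+1}$.

(b) With probability at most $5/8$ it finds the sign of the optimal value of (4.4).

**Proof** We allow each access to return a whole record. We compare the true run with a simulated run, cut off after $q$ accesses, in which signs and labels are disclosed gradually. Every reply in the simulation, and every decision to disclose, depends only on information already disclosed. Conditional on the simulated history, the undisclosed signs and labels are therefore independent and uniform.

*Labels.* Initially only the labels $\xi_0$ are disclosed. Consider an access to $(\kappa,j,\xi)$. If the label $\xi_j$ of $\kappa$ is undisclosed, reply zero. This is wrong with conditional probability at most $1/(RM)$. If $\xi_j$ is disclosed and $\xi\ne\xi_j$, reply zero, which is correct. If it is disclosed and $\xi=\xi_j$, disclose and return the next label, unless the chain ends here.

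When the chain ends here, we say that $\kappa$ is *queried*, and answer as described next. A repeated query receives its earlier reply. A key of price $\pi$ can be queried only after $\pi$ accesses bearing that key. So at most $q/\rho$ keys are queried, and at most $q/R$ of them are hints.

*Signs.* The disclosed signs always form an initial segment $\sigma_1,\dots,\sigma_Y$. If $Y=M$, answer every new query truthfully. Otherwise let $s$ be the first stage that is not wholly disclosed. We maintain that fewer than $b$ of its $2b$ signs are disclosed. There are three cases.

(i) To a check for a stage $\ge s$, or a hint for a stage $>s$, reply "no". This is wrong only if the key matches a word with more than $b$ undisclosed signs. The conditional probability of that is at most $2^{-b}$.

(ii) For a hint $(s,w_{s-1},w)$, disclose signs one at a time until the disclosed part of $w_s$ disagrees with $w$ or has length $b$. If it reaches length $b$, disclose the remaining $b$ signs of the stage as well. The true answer is now determined, and we return it.

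(iii) The true answer to any other query is determined by the disclosed signs, and we return it.

*Comparison of the runs.* Since $M\le4bJ^k$,

$$\frac q\rho\le\frac{NM}{64}\le\frac{kb^2J^{k+1}}{16}\le\frac{2^b}{32}.$$

The last inequality holds because $2^{b/2}\ge b^2$ for $b\ge16$, and $2^{b/2}\ge J^{8k}\ge2kJ^{k+1}$. The true and simulated runs agree until the first wrong reply. By the union bound, they differ with probability at most

$$\frac q{RM}+\frac q\rho\,2^{-b}\le\frac1{64}+\frac1{32}<\frac1{16}. \tag{4.6}$$

*Progress.* In case (ii), each sign disclosed singly disagrees with $w$ with probability $1/2$. Thus a hint discloses at most two signs singly, in conditional expectation. The signs disclosed in bulk are no more numerous than those disclosed singly. At the end of the simulation, therefore,

$$\mathbf E\,Y\le4q/R\le t/16. \tag{4.7}$$

For (a), Markov's inequality gives $\Pr(Y>t/2)\le1/8$. By Lemma 4.1(d) a successful output lies in $Q_t$, and so determines $\sigma_1,\dots,\sigma_t$. If $Y\le t/2$, at least four of these signs are undisclosed, and the conditional probability of success is at most $1/16$. With (4.6), the true run succeeds with probability at most $1/8+1/16+1/16=1/4$.

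For (b), the sign of the optimal value is $-\sigma_M$. By (4.7), $\sigma_M$ is disclosed with probability at most $1/16$. Otherwise it is guessed with conditional probability at most $1/2$. With (4.6), the total is at most $5/8$. □

We say that a task *requires* $q$ steps on a family if every randomized algorithm that succeeds with probability at least $2/3$ on each instance takes at least $q$ steps in the worst case. Averaging over the family turns Theorem 4.3 into statements of this kind.

**4.4 Corollary** (Optimality for fixed $k$) For each $k$ there are constants $c_k>0$ and $C_k$ with the following property. Whenever $C_k\le C\le T$, there is a family of linear programs (4.4), with a known Slater point and an affine solver with bounds $(T,C)$, on which:

(a) solving (1.1), solving (1.2) with $\alpha=2$, and finding the sign of their common optimal value each require

$$c_k\,TC^k/(\log C)^{k-1}\quad\text{steps};$$

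(b) for $0<\delta\le256^{-9}$, finding $u\ge0$ with $\phi(u)\ge\max\phi-\delta$ requires

$$c_k\,T\min\big\{\log(1/\delta),\ C^k/(\log C)^{k-1}\big\}\quad\text{steps}.$$

For fixed $k$, the length of the array and the bit lengths of its rational entries are polynomial in $T$.

**Proof** Take the largest $J$ with $c_0N\le C$, and take $\rho:=\lfloor T/C\rfloor$. By Lemma 4.2 the solver has bounds $(T,C)$. For fixed $k$ and large $C$,

$$N=\Theta(C),\quad b=\Theta(\log C),\quad J=\Theta(C/\log C),\quad R=\Theta(T),$$

and hence

$$M=\Theta(bJ^k)=\Theta\big(C^k/(\log C)^{k-1}\big).$$

Since $f$ and $g$ are coordinate functions, a solution of (1.1) or (1.2) reveals the optimal value. So (a) follows from Theorem 4.3(b) with $t=M$. For (b), apply Theorem 4.3(a) with

$$t=\min\{M,\ \lfloor\tfrac18\log(1/\delta)\rfloor-1\}.$$

The array has $O(bS2^{4b}R^2M)$ entries, each of $O(M+\log R)$ bits. □

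**4.5 Corollary** (Exponential gap for unrestricted $k$) For every $k$ there is a family of linear programs (4.4) with an affine solver that takes $O(k^2)$ steps, on which finding the sign of the optimal value requires $2^k$ steps. The array length and the bit lengths are $2^{O(k)}$. In particular, no algorithm solves (1.1) or (1.2) for all affine solvers in a number of steps polynomial in $k$ and $T$.

**Proof** Take $J=2$ and $\rho=1$. Then $b=16k$, $R=N=32k^2$ and $RM/64\ge2^k$. Apply Lemma 4.2, and Theorem 4.3(b) with $t=M$. □

**4.6 Remark** For fixed $k$, cutting plane methods [13,17] solve (1.3) to accuracy $\delta$ in $O(T\log(1/\delta))$ steps when the variation of $\phi$ on $U$ is bounded by a constant, as it is for (4.4) with $\alpha=2$. By Corollary 4.4(b), the better of this bound and (1.4) is optimal in order for every sufficiently small $\delta$. The same methods explain why the hard instances contain long numbers: when the affine pieces of $\phi$ have short rational coefficients, moderate accuracy already determines an exact solution.

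Theorem 4.3 counts accesses to the data. It therefore gives no nontrivial bound for a solver that reads all of its data, and it does not exclude faster algorithms for particular combinatorial problems. It shows that any such algorithm must use more than the existence of an affine solver with bounds $(T,C)$.

## Appendix

The existence statement below is the classical centerpoint theorem [15]. We include a proof to cover weights and degenerate configurations with the required operation count.

**A.1 Theorem** Let $k$ be fixed, and let $h$ points of $R^k$, not necessarily distinct, have positive weights with sum $W$. In $O(h^{k+1})$ steps one can find a point $p$ of their convex hull such that every closed halfspace containing $p$ has weight at least $W/(k+1)$.

**Proof** Work in the affine hull of the points, of dimension $d\le k$. The case $d=0$ is trivial. Call a closed halfspace *spanned* if its boundary is the affine hull of $d$ of the points. Call a set *heavy* if its weight exceeds $kW/(k+1)$.

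There are $O(h^k)$ spanned halfspaces, and the heavy ones can be listed in $O(h^{k+1})$ steps. Any $k+1$ of these contain a common given point. By Helly's theorem they all have a common point $p$, which linear programming in fixed dimension finds in $O(h^k)$ steps.

Let $G$ be a heavy subset of the given points. Enlarge it by given points, each outside the affine hull of those already taken, until the dimension is $d$. The convex hull of the enlarged set is an iterated pyramid that has $\operatorname{conv}G$ as a face, possibly the whole polytope. Each facet hyperplane of this pyramid bounds two spanned halfspaces. Thus $\operatorname{conv}G$ is an intersection of spanned halfspaces. They contain $G$ and so are heavy, whence $p\in\operatorname{conv}G$.

In particular, $p$ lies in the convex hull of all the points. If a closed halfspace containing $p$ had weight less than $W/(k+1)$, the points outside it would form a heavy set whose convex hull does not contain $p$, a contradiction. □
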